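# Aggregator Design is Not a Remedy: A Depth–Width Law for Message Passing on Heterophilic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The poor accuracy of Graph Neural Networks (GNNs) under heterophily is often blamed on the aggregator, which compresses a neighborhood into one message. We ask how much compression node classification can tolerate. We study Poisson block models with $C$ equally likely classes, mean degree $\Delta$, and a compatibility matrix with entries at most $\rho/C$ and nontrivial eigenvalues $|\lambda_2|\ge|\lambda_3|\ge\cdots$. A network has $K$ layers, arbitrary message and update functions, and any associative, commutative aggregator on $B$ bits.

First, for $\Delta\ge C$, its accuracy on nodes with uninformative inputs (assumed to be a constant fraction of all nodes) is at most
$$O(1/C)+\mathrm{poly}(\rho,\log C\Delta)\cdot\Delta(\lambda_2^2+\dots+\lambda_{KB+1}^2).$$
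This holds on finite graphs at every depth, even with global attention. Second, suppose the entries are also at least $1/(\rho C)$ and half the labels are revealed. For local networks in the large-graph limit, we characterize the least $KB$ that classifies every class, up to $\mathrm{poly}(\rho,\log C\Delta)$ factors in size and degree. Multiset-to-multiset aggregation attains this optimum.

## 1. Introduction

A message passing layer gives each node one short summary of its neighbors. On a homophilic graph little is lost, since a vote among the neighbors identifies the class. On a heterophilic graph, the evidence may lie in any part of the histogram of neighboring classes.

Many aggregators have been designed to preserve this evidence. Signed Message Passing (SMP) allows negative weights (Bo et al., 2021). Liang et al. (2024) argue that signs are insufficient for more than two classes, because the weighted sum is itself a bottleneck. Their multiset-to-multiset (*m-2-m*) scheme pools neighbors in separate chunks, and their ablation favors one chunk per class.

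However, their negative results concern particular propagation rules, and their main guarantees assume that chunks follow the true labels. Three questions remain. Could another aggregator do much better than chunks? How large must a network be for a given pattern of heterophily? Is one chunk per class necessary?

We answer these questions for block models, measuring a network by its *size*: depth times bits per aggregated message. The bounds are strongest when there are many classes and no pair of classes is connected far more often than average. Our contributions are:

- **Analysis:** A network of size $r$ can use only a quantity $\Phi_r$ of signal, up to logarithms and powers of $\rho$. For $\Delta\ge C$, this is within a factor two of $\Delta$ times the sum of the top $r$ squared nontrivial eigenvalues (Theorem 2.4).
- **Method:** For local networks on large half-labeled graphs with entries in $[1/(\rho C),\rho/C]$, a worst-case version of $\Phi_r$ determines the required size. A chunked network attains it, up to $\mathrm{poly}(\rho,\log C\Delta)$ factors in size and degree (Theorems 2.5 and 3.2).
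- **Consequences:** Take the half-labeled model with intra- and inter-class rates $p\le 2q$, large $C$, and degree a polylogarithmic factor above the least at which classification is possible. The optimal size is $1+1/(\Delta\lambda_2^2)$ up to logarithms, and hence at least $C^2/\Delta$ up to logarithms (Corollary 4.2).

## 2. Limitations of Finite Aggregation

This section gives two limitations that do not depend on the choice of aggregator. Proofs are deferred to Appendix A.

### 2.1. Preliminaries

**Basic terminologies.** We write $[C]=\{1,\dots,C\}$, $P_a$ for row $a$ of a matrix $P$, and $\preceq$ for the positive semidefinite order. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. Constants in $O(\cdot)$ are absolute.

**Definition 2.1 (Block model).** Let $C\ge2$ and $\Delta\ge2$. The *compatibility matrix* $P$ is a symmetric stochastic $C\times C$ matrix with entries at most $\rho/C$. There are $N\ge\rho\Delta$ nodes $v_i$, with independent uniform classes $y_i\in[C]$. Given the classes, the following are all independent:

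1. the *input* $\mathbf x_i$ of each node, whose law depends only on $y_i$;
2. the number of edges between each pair $v_i\ne v_j$, which is Poisson with mean $C\Delta P_{y_iy_j}/N$.

Throughout,
$$d=\Delta/C,\qquad \ell=\ln(\rho C\Delta).$$

Inputs may contain features, training labels and random numbers. In the *half-labeled model*, $\mathbf x_i$ reveals $y_i$ with probability $1/2$ and is blank otherwise. It also carries an independent uniform random number.

The *$(p,q)$ model*, which has the edge pattern studied by Liang et al. (2024), has $P_{aa}\propto p$ and $P_{ab}\propto q$ for $a\ne b$. All its nontrivial eigenvalues equal
$$\lambda=\frac{p-q}{p+(C-1)q}.$$
If $p\le2q$, we take $\rho=2$, and $|\lambda|\le1/(C-1)$.

**Message passing.** A *$B$-bit aggregator* is a set of at most $2^B$ elements with an associative, commutative operation $\oplus$ and an identity.

**Definition 2.2 (Networks).** Layer $k$ of a $K$-layer network uses a $B$-bit aggregator to compute
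$$\mathbf m_i^{(k)}=\bigoplus_{v_j\in\mathcal N(v_i)}\phi_k\big(\mathbf h_i^{(k-1)},\mathbf h_j^{(k-1)}\big),$$
with neighbors counted with multiplicity.

- In a *local* network, $\mathbf h_i^{(0)}=\mathbf x_i$ and $\mathbf h_i^{(k)}=U_k(\mathbf h_i^{(k-1)},\mathbf m_i^{(k)})$.
- In a *global* network, $\mathbf h_i^{(k)}$ may depend on $i$, on all inputs, and on the aggregated messages of all nodes up to layer $k$.

The prediction $\hat y_i$ is a function of $\mathbf h_i^{(K)}$. All these functions are arbitrary measurable maps. The *size* is $KB$.

A sum or maximum with $w$ exact fixed-point accumulators of $b$ bits has $B=wb$. Means and softmax attention are ratios of such sums, so SMP and *m-2-m* layers are covered. More generally, any order-independent function computed by an automaton with $2^B$ states factors through a $B$-bit aggregator: identify two multisets when no continuation separates them (cf. Feldman et al., 2010). Some precision limit is necessary, since one real number can encode a whole histogram.

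Global networks include virtual nodes, node identifiers and attention over all node states. They exclude preprocessing that reads the edges directly, such as spectral encodings.

In the half-labeled model, the *worst-class accuracy* of a local network is
$$\min_a\ \lim_{N\to\infty}\Pr[\hat y_i=a\mid y_i=a,\ v_i\text{ unlabeled}].$$
This limit is the same for Poisson edges (Karrer & Newman, 2011) and Bernoulli edges. Results about it therefore hold for simple graphs too.

**Definition 2.3 (Visible signal).** For a distribution $\mu$ on $[C]$, let
$$\Sigma_\mu=C\Delta\cdot\mathrm{Cov}_{a\sim\mu}(P_a).$$
For an integer $r\ge1$, let $\Phi_r(\mu)$ be the sum of the $r$ largest eigenvalues of $\Sigma_\mu$ plus the sum of its $\lceil r/d\rceil$ largest diagonal entries. Each sum stops after $C$ terms. Put
$$\Phi_r^*=\min\{\Phi_r(\mu):\ \max_a\mu(a)\le1/2\}.$$

The two sums correspond to two ways of spending a budget $r$: taking $r$ linear measurements of the neighbor histogram, or recording about $r$ individual neighbors.

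For uniform $\mu$ we have $\Sigma_{\rm unif}=\Delta(P^2-\mathbf 1\mathbf 1^\top/C)$. If $\Delta\ge C$, the second sum is at most the first. In that case, with $\lambda_j=0$ for $j>C$,
$$\Phi_r({\rm unif})\le2\Delta(\lambda_2^2+\dots+\lambda_{r+1}^2).\tag{1}$$

### 2.2. Limitation 1: Only the Top of the Spectrum is Visible

**Setup.** Call $v_i$ *$\beta$-ambiguous* if $\Pr[y_i=a\mid\mathbf x_i]\le\beta/C$ for every $a$. A graph-agnostic classifier has accuracy at most $\beta/C$ on these nodes. Unlabeled nodes in the half-labeled model are $1$-ambiguous.

**Theoretical result.**

**Theorem 2.4 (Accuracy ceiling).** *In the model of Definition 2.1, for every $\beta\ge1$, every global network of size $r$ satisfies*
$$\frac1N\sum_i\Pr[v_i\text{ is $\beta$-ambiguous and }\hat y_i=y_i]\ \le\ c\beta\Big(\frac1C+\rho^3\ell^3\,\Phi_r({\rm unif})\Big).$$

The first term $\Delta\lambda_2^2$ of the sum in (1) is the Kesten–Stigum ratio. Up to the stated factors, each further unit of size gives access to at most one more eigenvalue. The depth may exceed the diameter of the graph.

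**Proof idea.** The difficulty is adaptivity: each layer queries the same edges, and its query depends on all earlier answers. We split the edges randomly between two parties and perturb their edge rates in opposite directions. The law of the whole graph is unchanged, so the law of the queries is unchanged too. We can then condition on the graph, which fixes every query. A rectangle argument from communication complexity transfers the resulting non-adaptive bound to the perturbation we care about.

### 2.3. Limitation 2: The Hardest Mixture of Classes Sets the Size

Large eigenvalues may separate coarse groups of classes while leaving the classes inside a group hard to distinguish. A network that classifies every class must handle every mixture $\mu$.

**Theorem 2.5 (Necessary size).** *In the half-labeled model, suppose all entries of $P$ lie in $[1/(\rho C),\rho/C]$. If a local network of size $r$ has worst-class accuracy at least $3/4$, then*
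$$\Phi_r^*\ge\frac1{c\rho^7\ell^3}.$$

## 3. Optimality of Multiset to Multiset Message Passing

### 3.1. Motivation

To prove a converse, we must turn visible signal into correct predictions. We use the soft chunks of Liang et al. (2024), with the pooled feature set to the constant $1$.

**Definition 3.1 (Chunked network).** A network with $\omega$ chunks is a local network whose aggregated message is
$$\mathbf m_i^{(k)}=\big\Vert_{t=1}^{\omega}\sum_{v_j\in\mathcal N(v_i)}s_t^{(k)}(i,j).$$
The scores $s_t^{(k)}(i,j)$ are nonnegative fixed-point functions of $(\mathbf h_i^{(k-1)},\mathbf h_j^{(k-1)})$ that sum to one over $t$. The accumulators saturate on overflow.

The score and update functions are unrestricted. We do not impose the particular parametrization of M2M-GNN.

**Theorem 3.2 (Sufficient size).** *In the half-labeled model, suppose $\Phi_r^*\ge c\rho\ell^2$. For every $\omega\ge2$ there is a network with $\omega$ chunks, with*
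$$B=O(\omega\ell),\qquad K=O\big(\ell+\rho\ell^3r/\omega\big),$$
*and with worst-class accuracy at least $1-1/(C\Delta)$. For $\omega\le r+1$, its size is $O(\rho\ell^4r)$.*

This theorem needs no lower bound on the entries of $P$. It trades width for depth at a fixed rate, from two chunks at one end to logarithmic depth at the other.

### 3.2. Proposed Method

**Core idea: Elimination.** Each node keeps a set $S$ of candidate classes and discards at least a quarter of them in each phase.

**Method details.** A minimax argument gives a metric on $S$ that can be measured cheaply, and in which each candidate is far from more than a quarter of $S$. The chunks take these measurements on a fresh batch of labeled neighbors. The node tests every far pair of candidates and discards the losers.

The measurements within a phase are non-adaptive, so they can be spread over any number of layers. The construction uses $P$ and the revealed labels, but no hidden labels.

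## 4. Consequences

We now return to the three questions of the introduction, in the half-labeled model.

### 4.1. RQ1: Can Another Aggregator Beat Chunks?

**Corollary 4.1 (Chunks are nearly optimal).** *Suppose all entries of $P$ lie in $[1/(\rho C),\rho/C]$, and some local network of size $r$ has worst-class accuracy at least $3/4$ at degree $\Delta$. Then there is a degree $\Delta'=O(\rho^8\ell^5\Delta)$ at which, for every $2\le\omega\le r+1$, a network with $\omega$ chunks and size $O(\rho^9\ell^9r)$ has worst-class accuracy at least $1-1/(C\Delta)$.*

### 4.2. RQ2: How Large Must the Network Be?

Theorems 2.5 and 3.2 answer this through $\Phi_r^*$. In the $(p,q)$ model the answer has a closed form.

**Corollary 4.2 (Depth–width law).** *Suppose $p\le2q$, $C\ge c$ and $C\Delta\lambda^2\ge c\ell^2$. The least size $r^*$ of a local network with worst-class accuracy at least $3/4$ satisfies*
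$$\frac1{c\ell^3}\Big(1+\frac1{\Delta\lambda^2}\Big)\le r^*\le c\ell^6\Big(1+\frac1{\Delta\lambda^2}\Big).$$
*The lower bound also holds, at every $N\ge2\Delta$, for global networks with accuracy $3/4$ on unlabeled nodes.*

The degree assumption is necessary up to logarithms. By Theorem 2.4, for large $C$ no network of any size succeeds when $C\Delta\lambda^2\le1/(c\ell^3)$.

### 4.3. RQ3: Is One Chunk per Class Necessary?

Take $p=0$, $\Delta=4C\ln C$ and $C$ large. With probability at least $1-1/C$, a node's own class is the only one missing among its labeled neighbors. One layer with one bit per class therefore suffices.

By Theorem 2.4, every network with accuracy $3/4$ on unlabeled nodes has size $\Omega(C/\ln^4C)$. At polylogarithmic depth and precision, one chunk per class is thus necessary up to logarithms. Perfect edge signs cannot help, since they are all negative.

If instead $P_{aa}=2/3$ at the same degree, a majority vote on each binary digit of the neighbors' labels succeeds with high probability. This has size $O(\ln^2C)$.

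## 5. Related Work

**Analysis of heterophily.** Zhu et al. (2020) describe heterophily through compatibility matrices. Ma et al. (2022) and Wang et al. (2024) relate the benefit of graph convolution to differences between neighborhood distributions. Bodnar et al. (2022) relate the dimension of linear sheaf diffusion to the number of separable classes. These results concern specific propagation rules. Baranwal et al. (2023) and Baranwal (2026) study statistically derived classifiers and the value of depth on sparse block models, with no limit on aggregation.

**Capacity of message passing.** Loukas (2020) proves depth–width lower bounds for worst-case graph problems using distributed computing. Alon and Yahav (2021) identify a bottleneck for long-range information. The bottleneck here arises even when one hop contains all the information needed. Jain et al. (2019) show that bounded messages shift the reconstruction threshold for two classes on trees.

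**Inference under information constraints.** At a single node, the $(p,q)$ model resembles the hide-and-seek problem of Shamir (2014). Memory–sample tradeoffs of a similar shape are known for several planted problems (Dagan & Shamir, 2018; Garg et al., 2026), as are related communication bounds (Braverman et al., 2016). Our results treat general matrices $P$ with matching upper bounds, and Theorem 2.4 allows all nodes to query a shared undirected graph. In exchange, they require commutative aggregation and do not cover general streaming algorithms.

Several ingredients of our proofs are known. The cut-and-paste and Pythagorean arguments are due to Bar-Yossef et al. (2004). Trace bounds for information matrices of short messages appear in Barnes et al. (2020) and Acharya et al. (2022). The decrease of Fisher information under added noise is classical (Stam, 1959). Our elimination scheme is a noisy analogue of halving with membership queries (Hegedüs, 1995). To our knowledge, the use of opposite perturbations to remove adaptivity from aggregation is new.

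## 6. Conclusion

For half-labeled block models with bounded ratios between connection rates, one spectral quantity determines the size of local network needed, up to logarithmic factors in size and degree. Chunked aggregation attains this size, so no other aggregator in our model improves on it by more than those factors.

Our bounds lose powers of $\rho$ and $\ell$, and say little when $C$ is small. They concern the existence of networks and do not address training. The finite-graph bound at unrestricted depth is proved only for Poisson edges.

## A. Proof

Let $H^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ be the squared Hellinger distance. We use these standard facts.

- $H$ is a metric and does not increase under measurable maps. Total variation is at most $\sqrt2H$.
- Every event $E$ satisfies $Q(E)\le2Q'(E)+4H^2(Q,Q')$.
- The endpoints of a smooth path of laws with Fisher information $\mathcal I(t)$ are at distance at most $\int\sqrt{\mathcal I(t)/8}\,dt$.
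- Poisson processes with intensities $f\nu$ and $g\nu$ satisfy $H^2\le\frac12\int|f-g|\,d\nu$.

### A.1. An Inequality for Adaptive Aggregation

An *aggregation protocol* examines a finite multiset $Z$ of points of a measurable space, in a bounded number of rounds. In each round it chooses an aggregator and a measurable map $\phi$, based on the earlier answers, and receives $\bigoplus_{\xi\in Z}\phi(\xi)$. It has *budget* $T$ if the aggregators along every branch have at most $T$ bits in total.

The *transcript* is the list of answers. Let $Q_\nu$ be its law when $Z$ is a Poisson process with finite intensity $\nu$. For $Z=(\xi_1,\dots,\xi_n)$ and a function $\psi$, write $\psi(Z)=(\psi(\xi_i))_{i\le n}$.

**Lemma A.1.** *Fix a protocol with budget $T$, and numbers $\rho\ge1$ and $\delta\in(0,1)$. Put $m=\lceil\rho\rceil+1$ and $\kappa=m\ln(1/\delta)$. There are matrices $J(Z)$, indexed by the points of $Z$, with*
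$$0\preceq J(Z)\preceq I,\qquad\operatorname{tr}J(Z)\le2\kappa T,$$
*such that for every $\nu$ and every measurable $f$ with values in $[0,\rho]$, the function $\psi=f-1$ satisfies*
$$H^2(Q_\nu,Q_{f\nu})\le\kappa\,\mathbb E_\nu\big[\psi(Z)^\top J(Z)\psi(Z)\big]+\delta\int|\psi|\,d\nu.$$
*The matrices $J(Z)$ depend on neither $\nu$ nor $f$.*

*Proof.* For a branch $\tau$ of the protocol, let $F_\tau(Z)$ list the answers on $Z$ to the queries asked along $\tau$. It takes at most $2^T$ values and satisfies $F_\tau(Z\uplus Z')=F_\tau(Z)\oplus F_\tau(Z')$ coordinatewise. By induction on the rounds, $Z$ has transcript $\tau$ exactly when $F_\tau(Z)=\tau$.

Suppose $Z$ is the union of independent Poisson processes $Z^1,\dots,Z^k$ with intensities $\nu_1,\dots,\nu_k$. The transcript $\tau$ of $Z$ and the values $b_j=F_\tau(Z^j)$ then have joint law
$$R[\nu_1,\dots,\nu_k](\tau,b_1,\dots,b_k)=\mathbf 1\{b_1\oplus\dots\oplus b_k=\tau\}\prod_j\Pr\nolimits_{\nu_j}[F_\tau=b_j].\tag{2}$$
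Put $f_t=t+(1-t)f$, $\alpha=\nu/m$ and $\alpha'=f_\delta\nu/m$. Note that $\alpha'\le\nu$.

**Step 1: Change one part at a time.** For $A\subseteq[m]$, let $R_A$ be the law (2) with $m$ parts, where the parts in $A$ have intensity $\alpha'$ and the others have intensity $\alpha$. For disjoint $A,A'$, equation (2) gives $R_\emptyset R_{A\cup A'}=R_AR_{A'}$ pointwise. Hence
$$H(R_\emptyset,R_{A\cup A'})=H(R_A,R_{A'})\le H(R_\emptyset,R_A)+H(R_\emptyset,R_{A'}).$$
By induction and symmetry,
$$H(Q_\nu,Q_{f_\delta\nu})\le H(R_\emptyset,R_{[m]})\le mH(R_\emptyset,R_{\{1\}})=mH\big(R[\alpha,\nu-\alpha],R[\alpha',\nu-\alpha]\big).\tag{3}$$
The last equality follows by summing $\sqrt{R_\emptyset R_{\{1\}}}$ over all $b_2,\dots,b_m$ with a given $\oplus$-sum.

**Step 2: Compensate in the other part.** Let $h,h'$ be the probabilities of $F_\tau=b_1$ under $\alpha,\alpha'$. Let $g,g'$ be the probabilities of $F_\tau=b_2$ under $\nu-\alpha,\nu-\alpha'$. Summing over triples with $b_1\oplus b_2=\tau$, we have
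$$\sum\sqrt{hh'}\,g+\sum\sqrt{hh'}\,g'\ge2\sum\sqrt{hh'gg'}.$$
The second sum is at most one by Cauchy–Schwarz, since $hg'$ and $h'g'$ are probability laws by (2). Therefore
$$H^2\big(R[\alpha,\nu-\alpha],R[\alpha',\nu-\alpha]\big)\le2H^2\big(R[\alpha,\nu-\alpha],R[\alpha',\nu-\alpha']\big).\tag{4}$$

**Step 3: Condition on the union.** Under both laws on the right of (4), the union $Z=(\xi_1,\dots,\xi_n)$ has intensity $\nu$. Given $Z$, the transcript $\tau$ is fixed. The split is described by independent signs $\sigma_i$, with $\sigma_i=1$ when $\xi_i$ goes to the first part. Define
$$G(\sigma)=\big(F_\tau(\{\xi_i:\sigma_i=1\}),\ F_\tau(\{\xi_i:\sigma_i=-1\})\big).$$
Let $\mathcal L_t^Z$ be the law of $G(\sigma)$ when $\Pr[\sigma_i=1]=f_t(\xi_i)/m$. The two laws correspond to $t=1$ and $t=\delta$. Revealing $Z$ can only increase their distance, so (3) and (4) give
$$H^2(Q_\nu,Q_{f_\delta\nu})\le2m^2\,\mathbb E_\nu H^2(\mathcal L_1^Z,\mathcal L_\delta^Z).\tag{5}$$

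**Step 4: Bound the Fisher information.** Fix $Z$ and $t\in[\delta,1)$, and put $\varepsilon=2t/m<1$. Then $\varepsilon/2\le f_t/m\le1-\varepsilon/2$. For $t'$ near $t$, we can generate the signs at parameter $t'$ as follows. Put each index in a set $S$ independently with probability $\varepsilon$, and set
$$\Pr[\sigma_i=1\mid S]=\begin{cases}\dfrac12-\dfrac{(t'-t)\psi(\xi_i)}{2t},&i\in S,\\[2mm]\dfrac{f_t(\xi_i)/m-\varepsilon/2}{1-\varepsilon},&i\notin S.\end{cases}$$

Define $G_S$ like $G$, using only the points in $S$. By associativity and commutativity, $G$ is a function of $S$, $G_S$ and the signs outside $S$. The joint law of $S$ and the outside signs does not depend on $t'$. Given $S$, those signs are independent of $G_S$. So the Fisher information $\mathcal I(t)$ of $\mathcal L_t^Z$ is at most that of $(S,G_S)$.

At $t'=t$ the signs in $S$ are fair, and their score is $-t^{-1}\sum_{i\in S}\sigma_i\psi(\xi_i)$. Put $a_i=\mathbf 1\{i\in S\}\,\mathbb E[\sigma_i\mid S,G_S]$ and $J_t=\mathbb E[aa^\top]$. The score of a statistic is the conditional expectation of the full score, so
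$$\mathcal I(t)\le t^{-2}\,\psi(Z)^\top J_t\,\psi(Z).$$

The matrix $J_t$ is computed from fair signs and does not depend on $f$ or $\nu$. By Jensen's inequality, $w^\top J_tw\le\mathbb E(\sum_{i\in S}w_i\sigma_i)^2=\varepsilon\|w\|^2$ for every $w$.

For fixed $S$, Pinsker's inequality bounds $\mathbb Ea_i^2$ by twice the mutual information between $\sigma_i$ and $G_S$. The signs are independent, so these informations sum to at most the entropy of $G_S$, which is at most $2T\ln2$. Thus $\operatorname{tr}J_t\le4T\ln2$.

**Step 5: Integrate.** Define $J(Z)=\frac m2\int_\delta^1J_t\,dt/t$. By Step 4, $0\preceq J(Z)\preceq I$ and $\operatorname{tr}J(Z)\le2\kappa T$. The path bound and Cauchy–Schwarz give
$$H^2(\mathcal L_1^Z,\mathcal L_\delta^Z)\le\frac{\ln(1/\delta)}8\int_\delta^1\psi(Z)^\top J_t\psi(Z)\frac{dt}t=\frac{\ln(1/\delta)}{4m}\,\psi(Z)^\top J(Z)\psi(Z).$$
By (5), $H^2(Q_\nu,Q_{f_\delta\nu})\le\frac\kappa2\mathbb E_\nu[\psi(Z)^\top J(Z)\psi(Z)]$. Also $H^2(Q_{f_\delta\nu},Q_{f\nu})\le\frac\delta2\int|\psi|\,d\nu$. The triangle inequality completes the proof. ∎

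### A.2. The Spectrum of a Random Neighborhood

**Lemma A.2.** *Let $(e_j,n_j)$ be finitely many independent pairs, where $e_j\in[C]$ and, given $e_j$, the count $n_j$ is Poisson with mean at most one. Suppose $\sum_j\mathbb E[n_j\mathbf 1\{e_j=x\}]\le\rho d$ for every class $x$. Form a list $x_1,\dots,x_n$ containing $n_j$ copies of each $e_j$, and put $\Gamma_{ii'}=\Sigma_\mu(x_i,x_{i'})/d$. Then every random matrix $0\preceq J\preceq I$, however it depends on the list, satisfies*
$$\mathbb E\operatorname{tr}(J\Gamma)\le\Phi_r(\mu)\Big(4\rho+2(5\rho+\ln C)\frac{\mathbb E\operatorname{tr}J}r\Big).$$

*Proof.* Write $\Phi=\Phi_r(\mu)$. We may assume $\Phi>0$. Put $\eta=\Phi/r$ and $\theta=2\eta(5\rho+\ln C)$.

Choose $w_x\in\mathbb R^C$ with $\langle w_x,w_{x'}\rangle=\Sigma_\mu(x,x')/d$. The matrix $V=d\sum_xw_xw_x^\top$ has the same spectrum as $\Sigma_\mu$. The matrix $W=\sum_iw_{x_i}w_{x_i}^\top$ has the same nonzero spectrum as $\Gamma$. For a symmetric matrix $A$, the positive part satisfies $\operatorname{tr}A_+=\max_{0\preceq Q\preceq I}\operatorname{tr}(QA)$. Hence
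$$\operatorname{tr}(J\Gamma)\le\theta\operatorname{tr}J+\operatorname{tr}(W-\theta I)_+.\tag{6}$$

Let $U$ be the set of classes whose diagonal entries are counted in $\Phi$. Let $\Pi$ project onto the top $\min(r,C)$ eigenvectors of $V$, and put $\Pi'=I-\Pi$. Then $\|w_x\|^2\le\eta$ for $x\notin U$, and $\Pi'V\Pi'\preceq\eta I$.

Let $W_1$ collect the terms of $W$ with $x_i\in U$. Put $W_2=\Pi(W-W_1)\Pi$ and $W_3=\Pi'(W-W_1)\Pi'$. Then
$$W\preceq W_1+2W_2+2W_3,\qquad\mathbb E\operatorname{tr}(W_1+2W_2)\le2\rho\Phi,\qquad\mathbb EW_3\preceq\rho\eta I.$$

Write $W_3/\eta=\sum_jX_j$, where $X_j$ is the contribution of the pair $(e_j,n_j)$. Given $e_j$, it is $n_j$ times a fixed positive semidefinite matrix of rank and norm at most one. For $s,z\in[0,1]$ we have $\exp(z(e^s-1))-1\le5zs$. The Poisson moment generating function therefore gives $\mathbb Ee^{X_j}\preceq I+5\mathbb EX_j$.

For independent symmetric matrices, $\mathbb E\operatorname{tr}\exp(\sum_jX_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{X_j})$ (Tropp, 2012, Lemma 3.4). Thus $\mathbb E\operatorname{tr}e^{W_3/\eta}\le Ce^{5\rho}$. Since $z_+\le e^z$, we get $\mathbb E\operatorname{tr}(W_3-\frac\theta2I)_+\le\eta$. Consequently,
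$$\mathbb E\operatorname{tr}(W-\theta I)_+\le2\rho\Phi+2\eta\le4\rho\Phi.$$
Substituting in (6) proves the lemma. ∎

### A.3. Proof of Theorem 2.4

Given the classes, the edges form a Poisson process $Z$ on the set of node pairs. Once the inputs are fixed, the whole network is an aggregation protocol with budget $Nr$. Indeed, each layer uses the product of $N$ aggregators, and an edge contributes to the coordinates of its two endpoints.

Apply Lemma A.1 with $\delta=1/(C\Delta)$, so that $\kappa\le3\rho\ell$. The resulting matrix $J$ depends only on the inputs and the edges. Let $J_i$ be its principal submatrix on the edges at $v_i$. Every edge has two endpoints, so
$$\frac1N\sum_i\operatorname{tr}J_i=\frac2N\operatorname{tr}J\le4\kappa r.\tag{7}$$

Fix $i$, and condition on all inputs and on all classes other than $y_i$. Let $\pi$ be the conditional law of $y_i$, which depends only on $\mathbf x_i$. Put $f_a(x)=CP_{ax}\in[0,\rho]$.

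Let $Q_a$ be the law of the transcript when $y_i=a$. The pair $\{v_i,v_j\}$ then has intensity $\Delta f_a(y_j)/N$. Let $Q_{ab}=Q_{ba}$ be the law obtained by replacing these intensities with $\Delta f_a(y_j)f_b(y_j)/N$. We have
$$Q_a(\hat y_i=a)\le2Q_b(\hat y_i=a)+8H^2(Q_a,Q_{ab})+8H^2(Q_b,Q_{ab}).$$
Average over independent $a,b\sim\pi$. If $v_i$ is $\beta$-ambiguous, its conditional probability of being classified correctly is at most
$$\frac{2\beta}C+16\beta\sum_a\pi(a)\,\frac1C\sum_bH^2(Q_a,Q_{ab}).\tag{8}$$

Apply Lemma A.1 to each pair $Q_a,Q_{ab}$. Here $\psi$ equals $f_b(y_j)-1$ on $\{v_i,v_j\}$ and vanishes on pairs not containing $v_i$. Since $P$ is symmetric and stochastic,
$$\frac1C\sum_b(f_b(x)-1)(f_b(x')-1)=\frac{\Sigma_{\rm unif}(x,x')}d,\qquad\frac1C\sum_b|f_b(x)-1|\le2.$$
Let $\Gamma_i$ be the matrix of Lemma A.2 for uniform $\mu$ and the classes of the neighbors of $v_i$. The expectation in Lemma A.1 is taken with $y_i=a$. So averaging over $a\sim\pi$ and removing the conditioning restores the original model. From (8),
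$$\Pr[v_i\text{ is $\beta$-ambiguous},\ \hat y_i=y_i]\le\frac{2\beta}C+16\beta\big(\kappa\,\mathbb E\operatorname{tr}(J_i\Gamma_i)+2\delta\Delta\big).$$

Given $y_i$, the classes of the other nodes and their edge counts to $v_i$ satisfy the hypotheses of Lemma A.2, because $N\ge\rho\Delta$. Apply that lemma, average over $i$, and use (7). The resulting bound is
$$\frac{34\beta}C+16\beta\kappa\big(4\rho+8\kappa(5\rho+\ln C)\big)\Phi_r({\rm unif}).$$
Since $\kappa\le3\rho\ell$, the theorem follows. ∎

### A.4. Proof of Theorem 2.5

As $N\to\infty$, the radius-$K$ neighborhood of a node converges in total variation to a branching process (Bollobás et al., 2007). In this tree, a class-$a$ node has a Poisson number of class-$x$ children with mean $\Delta P_{ax}$, independently over $x$. Take the root to be unlabeled and fix its random number. The bounds below do not depend on that number.

Regard each subtree below the root, with its classes and inputs, as one point. If the root has class $a$, these points form a Poisson process, whose intensity we call $\nu_a$. A child's state is determined by its subtree and the earlier states of the root. Those states are determined by the root's earlier aggregated messages. Hence the root runs an aggregation protocol with budget $r$.

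Fix $\mu$ with $\max_a\mu(a)\le1/2$. Put $\nu=\mathbb E_{a\sim\mu}\nu_a$ and $\bar P_x=\mathbb E_{a\sim\mu}P_{ax}$. Given its top class $x$, the law of a subtree does not depend on $a$. So $\nu_a=f_a\nu$, where $f_a=P_{ax}/\bar P_x\le\rho^2$.

Let $\Gamma$ be the matrix of Lemma A.2 for the top classes $x_i$. Let $\Lambda$ be diagonal with entries $1/(\rho C\bar P_{x_i})\le1$. With $\psi_a=f_a-1$,
$$\mathbb E_{a\sim\mu}\,\psi_a(Z)\psi_a(Z)^\top=\rho^2\Lambda\Gamma\Lambda.$$

Apply Lemma A.1 with $\rho^2$ in place of $\rho$ and $\delta=1/(128\Delta)$. Then $\kappa=O(\rho^2\ell)$, and $\int|\psi_a|\,d\nu\le2\Delta$. The matrix $\Lambda J\Lambda$ lies between $0$ and $I$ and has trace at most $2\kappa r$. Lemma A.2 applies after splitting each Poisson class count into summands of mean at most one. We obtain
$$\mathbb E_{a\sim\mu}H^2(Q_\nu,Q_{\nu_a})\le\kappa\rho^2\,\mathbb E_\nu\operatorname{tr}(\Lambda J\Lambda\,\Gamma)+\frac1{64}\le c\rho^7\ell^3\Phi_r(\mu)+\frac1{64}.$$

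Under $Q_\nu$, the prediction equals an independent $a\sim\mu$ with probability at most $1/2$. The total variation bound therefore gives
$$\frac34\le\frac12+\sqrt{2c\rho^7\ell^3\Phi_r(\mu)+\frac1{32}}.$$
Thus $c\rho^7\ell^3\Phi_r(\mu)\ge1/64$. Minimizing over $\mu$ proves the theorem. ∎

### A.5. Proof of Theorem 3.2

Since $\Phi_C(\mu)\ge\operatorname{tr}\Sigma_\mu\ge\Phi_r(\mu)/2$, we may assume $r\le C$. Put $z_a=\sqrt{C\Delta}\,P_a$, so that $\Sigma_\mu=\mathrm{Cov}_{a\sim\mu}(z_a)$. Put $\gamma=\Phi_r^*/5$, which is at least $16$ when $c$ is large.

Call a pair of $C\times C$ matrices $(M,D)$ *feasible* if $D$ is diagonal and
$$0\preceq M,D\preceq I,\qquad\operatorname{tr}M\le r,\qquad\operatorname{tr}D\le\lceil r/d\rceil.$$
By Ky Fan's maximum principle, $\Phi_r(\mu)$ is the maximum of $\operatorname{tr}((M+D)\Sigma_\mu)$ over feasible pairs. Given such a pair, call classes $a,b$ *far* if $(z_a-z_b)^\top(M+D)(z_a-z_b)\ge\gamma$.

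**Lemma A.3.** *For every $S\subseteq[C]$ with $|S|\ge2$, there is a feasible pair for which each $a\in S$ is far from more than $|S|/4$ elements of $S$.*

*Proof.* Call $A\subseteq S$ *large* if $|A|\ge3|S|/4$. This forces $|A|\ge2$. Let $\bar z_A$ and $\Sigma_A$ be the mean and covariance of $z_a$ for uniform $a\in A$.

The intersection of two large sets $A,A'$ contains at least half of each. By Jensen's inequality, $\langle w,\bar z_{A\cap A'}-\bar z_A\rangle^2\le2w^\top\Sigma_Aw$ for every $w$. It follows that
$$\langle w,\bar z_A-\bar z_{A'}\rangle^2\le4w^\top(\Sigma_A+\Sigma_{A'})w.$$

Now let $A,A'$ be independent draws from any distribution on large sets. Let $\mu$ be the law of a uniform element of $A$. Then $\max_a\mu(a)\le1/2$, and
$$\Sigma_\mu=\mathbb E\Sigma_A+\tfrac12\mathbb E(\bar z_A-\bar z_{A'})(\bar z_A-\bar z_{A'})^\top\preceq5\,\mathbb E\Sigma_A.$$
So some feasible pair has $\mathbb E\operatorname{tr}((M+D)\Sigma_A)\ge\gamma$. The feasible set is compact and convex. By the minimax theorem, a single feasible pair has $\operatorname{tr}((M+D)\Sigma_A)\ge\gamma$ for every large $A$.

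For this pair and any $a\in S$, let $A$ consist of the elements of $S$ that are not far from $a$. The mean minimizes average squared distance, so $\operatorname{tr}((M+D)\Sigma_A)<\gamma$. Hence $A$ is not large. ∎

**Batches.** We use $n_1=\lceil\log_{4/3}C\rceil$ phases, each with an odd number $n_2=\Theta(\ell)$ of repetitions. The nodes' random numbers assign the labeled neighbors uniformly to $n_1n_2$ batches. Put $\alpha=1/(2n_1n_2)$.

In the limit $N\to\infty$, the batches of a class-$y$ node are independent. The class counts $Z_x$ within a batch are independent Poisson variables with means
$$\alpha\Delta P_{yx}=\alpha\sqrt d\,z_y(x)\le\alpha\rho d.$$
The hypothesis on $\Phi_r^*$ makes $\rho/(\alpha\gamma)$ smaller than any prescribed absolute constant.

Start with $S=[C]$. In each phase with $|S|\ge2$, take $(M,D)$ from Lemma A.3. For a far pair $a,b$, the vector $u=z_a-z_b$ satisfies $u^\top Mu\ge\gamma/2$ or $u^\top Du\ge\gamma/2$. We show that one family of $O(\rho r\ell)$ sums over a batch tests all far pairs. Each test errs with probability at most $1/4$ when $y\in\{a,b\}$.

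**Pairs separated by $M$.** Let $n=r+\lceil16\ln(2C^2)\rceil$. Put $Y=n^{-1/2}\Xi M^{1/2}$, where $\Xi$ is an $n\times C$ standard Gaussian matrix. The Chevet–Gordon inequality (Gordon, 1985) gives
$$\mathbb E\|Y\|\le\|M\|^{1/2}+\sqrt{\operatorname{tr}M/n}\le2.$$
Also, $\|Yu\|^2/u^\top Mu$ is distributed as $\chi_n^2/n$, so it is below $1/2$ with probability at most $e^{-n/16}$. By Markov's inequality and a union bound, some $Y$ has $\|Y\|\le6$ and $\|Yu\|^2\ge\gamma/4$ for all these pairs.

Since $\|u\|^2\le2C\Delta$, we can round the entries of $Y$ to $O(\ell)$ bits while keeping $\|Y\|\le7$ and $\|Yu\|^2\ge\gamma/16$.

The node computes the $n$ sums $YZ$. The means of $\langle Yu,YZ\rangle$ under $a$ and $b$ differ by $\alpha\sqrt d\,\|Yu\|^2$. Its variance is at most $49\alpha\rho d\|Yu\|^2$. By Chebyshev's inequality, thresholding at the midpoint errs with probability $O(\rho/(\alpha\gamma))\le1/4$.

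**Pairs separated by $D$.** If $d\ge1$, then $\operatorname{tr}D\le r$ and the same construction applies.

If $d<1$, keep each class-$x$ neighbor in the batch with probability $D_{xx}$, using the rest of its random number. Let $Z'$ be the resulting histogram. The means of $\langle u,Z'\rangle$ under $a$ and $b$ differ by $\alpha\sqrt d\,u^\top Du$. Its variance is at most $\alpha\rho d\,u^\top Du$. The midpoint test errs with probability $O(\rho/(\alpha\gamma))\le1/8$.

It remains to recover $Z'$ from a few sums. Its expected total is at most $\rho d\lceil r/d\rceil\le2\rho r$. So the total is at most $k=\lceil16\rho r\rceil$ with probability at least $7/8$. There are at most $(C+1)^k$ histograms with total at most $k$. Two distinct histograms give a uniformly random subset of $[C]$ the same count with probability at most $1/2$. By a union bound, the counts of some fixed $O(k\ell)$ subsets distinguish them all. The node computes these counts, and the overall error is at most $1/4$.

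**Elimination.** For each far pair, take the majority of the $n_2$ tests. Discard every candidate that loses any such vote.

The set $S$ depends only on earlier batches. By Hoeffding's inequality, each vote involving $y$ is wrong with probability at most $e^{-n_2/8}$. Choose $n_2$ so that $n_1Ce^{-n_2/8}\le1/(2C\Delta)$.

If all votes involving $y$ are right, then $y$ survives and every candidate far from $y$ is discarded. By Lemma A.3, $|S|$ shrinks by a factor below $3/4$ in each phase. After $n_1$ phases, $S=\{y\}$.

**Implementation by chunks.** A phase needs $O(\rho r\ell^2)$ sums, all determined at its start. After rescaling and separating positive and negative parts, each is a sum of integers $g_t\in[0,Q]$, with $\log Q=O(\ell)$. The integer $g_t$ depends only on the ego node's set $S$ and the neighbor's input. Every node keeps its input and its past aggregated messages in its state.

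One layer evaluates any $n'\le\omega-1$ of these sums. It uses the scores $s_t=g_t/(Qn')$ and gives the remaining weight to one further chunk. The degree exceeds $2C\Delta^2$ with probability at most $1/(2C\Delta)$. Otherwise, accumulators of $O(\ell)$ bits do not overflow.

Thus $B=O(\omega\ell)$, each phase takes $O(1+\rho r\ell^2/\omega)$ layers, and the total error is at most $1/(C\Delta)$. ∎

### A.6. Proof of Corollaries 4.1 and 4.2

*Corollary 4.1.* Multiplying the degree by an integer $L$ multiplies both $\Sigma_\mu$ and $d$ by $L$. So $\Phi^*_{Lr}$ at degree $L\Delta$ is at least $L$ times $\Phi_r^*$ at degree $\Delta$. By Theorem 2.5, it is at least $L/(c\rho^7\ell^3)$.

Take $L=\lceil c'\rho^8\ell^5\rceil$ for a sufficiently large constant $c'$. The new value of $\ell$ is $\ell+\ln L=O(\ell\ln c')$, so the hypothesis of Theorem 3.2 holds with $Lr$ in place of $r$. That theorem gives size $O(\rho\ell^4Lr)=O(\rho^9\ell^9r)$. ∎

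*Corollary 4.2.* Since $\lambda^2\le4/C^2$, the hypotheses imply $\Delta\ge C$. Each node is unlabeled with probability $1/2$. For a successful network of size $r$, Theorem 2.4 with $\beta=1$ and (1) give
$$\frac38\le O\Big(\frac1C+\ell^3r\Delta\lambda^2\Big).$$
For a local network, this follows by letting $N\to\infty$. Since $C$ is large and $r\ge1$, the lower bound follows.

For the upper bound, $P_a$ is $\lambda$ times the $a$-th unit vector plus a vector independent of $a$. Hence
$$\Sigma_\mu=C\Delta\lambda^2\big(\operatorname{diag}\mu-\mu\mu^\top\big).$$
If $\max_a\mu(a)\le1/2$, its trace is at least $C\Delta\lambda^2/2$. Therefore $\Phi_r^*\ge r\Delta\lambda^2/2$ for every $r\le C$.

Choose $r=\lceil c'\ell^2/(\Delta\lambda^2)\rceil$, with $c'$ large enough for Theorem 3.2. The degree assumption ensures $r\le C$. Theorem 3.2 with $\omega=2$ gives a network of size $O(\ell^4r)$, as required. ∎
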